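# Coins Between the Scales: The Limits of the Two-Scale Law for Strategic Surplus

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Vlatakis-Gkaragkounis identified two scales, $1/\eta$ and $\eta T$, at which a clairvoyant optimizer can earn surplus above the value of a zero-sum matrix game against Follow-the-Regularized-Leader (FTRL). We study how far this picture extends. We assume finitely many optimizer actions, full feedback, a continuous strongly convex regularizer, a constant step size $\eta\le1$, and a horizon $T\ge1/\eta$. Constants depend on the game and the regularizer.

When the learner's strategy set is a polytope, we prove that no third scale exists. For small $\eta$, the optimal surplus is $\Theta(1/\eta)$ or $\Theta(1/\eta+\eta T)$, according to an explicit condition on the game, provided the learner does not start at a min-max strategy. This dichotomy fails on every compact convex semialgebraic set that is not a polytope.

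Our main construction concerns matrix multiplicative weights and its Euclidean and Tsallis counterparts. For **every rational $\alpha\in(0,1)$**, we give a game with three optimizer actions whose optimal surplus is $\Theta(1/\eta+(\eta T)^\alpha)$. Hence every rational exponent in $(0,1/2)$ occurs as the surplus exponent of an optimally tuned learner.

## 1 Introduction

A no-regret guarantee tells a learner that she will concede little more than the value of a zero-sum game. It does not say how much of this allowance an opponent can collect. Following work on steering learners in auctions and general games [BMSW18, DSS19], Assos, Dagan and Daskalakis [ADD24] studied this question for multiplicative weights. Su and Vlatakis-Gkaragkounis [SV26a] extended it to FTRL with separable regularizers, and called the payoff above $T\cdot\mathrm{Val}$ the *strategic surplus*.

**The $1/\eta$ and $\eta T$ scales.** The regret bound caps the surplus at $O(1/\eta+\eta T)$, and [SV26a] match each term with a strategy. Fixed max-min play earns $\Theta(1/\eta)$ when some learner action is not a best response. An alternating trap earns $\Omega(\eta T)$ with high probability in random matrix games.

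These results suggest a *two-scale law*: the optimal surplus has order $1/\eta$ when the trap is unavailable, and $1/\eta+\eta T$ otherwise. However, they do not bound what other strategies earn when the trap is unavailable. They also leave open non-separable regularizers, among which [SV26a, Appendix A] single out matrix entropy and spectral regularizers. We therefore ask:

> *Are $1/\eta$ and $\eta T$ the only scales at which an FTRL learner loses surplus?*

The answer depends on the shape of her strategy set.

### 1.1 Our Contributions

We bound the surplus of the best optimizer trajectory, under the standing assumptions of the abstract. Call a game *mixing* if some max-min strategy uses a row that is not max-min on its own.

**1. Polytopes: The Two-Scale Law.** On a polytope, every mixing game yields surplus $\Omega(\eta T)-O(1)$. In every other game, no trajectory earns more than $O(1/\eta)$ once $\eta$ is below a game-dependent threshold. Neither separability nor smoothness is needed. For small $\eta$, the sufficient condition of [ADD24, SV26a] is therefore also necessary. (Theorem 4.1)

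**2. Curved Sets: The Logarithmic Floor.** On an arbitrary compact convex set, a mixing game still yields $\Omega(\log\eta T)-O(1)$. This cannot be improved in general. Against matrix multiplicative weights, almost every two-row game has surplus $O(1/\eta+\log\eta T)$. Among semialgebraic sets, only polytopes obey the two-scale law. (Theorems 4.3–4.5)

**3. Spectral Learners: Every Rational Exponent.** For each rational $\alpha\in(0,1)$, we construct a three-row game on density matrices with optimal surplus $\Theta(1/\eta+(\eta T)^\alpha)$. The same game works for the entropic, Euclidean and Tsallis kernels, so the exponent does not depend on steepness. It records how closely the two lowest eigenvalues of the optimizer's average payoff matrix can approach each other. (Theorem 4.6)

## 2 Preliminaries

A *game* consists of a compact convex set $Y$ in a Euclidean space and an affine map $a:Y\to\mathbb R^n$, whose coordinates are the *rows*. The optimizer plays $x$ in the simplex $\Delta^n$. The learner plays $y\in Y$ and pays $\langle x,a(y)\rangle$. Subtracting a constant, we assume $\mathrm{Val}=0$. Put
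$$\sigma(p)=\min_{y\in Y}\langle p,a(y)\rangle .$$
Then $\sigma\le0$ on $\mathbb R^n_+$, and $x\in\Delta^n$ is max-min exactly when $\sigma(x)=0$. We call $y$ a *$\Gamma$-best response* to $p$ if $\langle p,a(y)\rangle\le\sigma(p)+\Gamma$. We write $|p|=\sum_ip_i$.

**▶ The Learner.** A *regularizer* is a continuous, $\beta$-strongly convex function $h:Y\to\mathbb R$, with $\beta>0$. We normalize $\min h=0$ and put $R=\max h$. With step size $\eta\in(0,1]$, the learner plays $y_t=y(p_t)$, where
$$p_t=\sum_{s<t}x_s,\qquad y(p)=\arg\min_{y\in Y}\{\langle p,a(y)\rangle+h(y)/\eta\}.$$

**▶ The Optimizer.** He knows the game and the update rule. His optimal surplus is
$$\mathrm{Sur}(\eta,T)=\max_{x_0,\dots,x_{T-1}\in\Delta^n}\ \sum_{t<T}\langle x_t,a(y_t)\rangle\ \ge 0.$$
The constants $c,C>0$, and those implicit in $O,\Omega,\Theta,\asymp$, depend only on the game and the regularizer.

**Definition 1.** Row $i$ is *safe* if $e_i$ is max-min. A game is *mixing* if some max-min strategy gives positive weight to an unsafe row. It is *nontrivial* if the learner's initial strategy $y(0)$ is not min-max.

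**Examples.**

- *Matrix games* have $Y=\Delta^m$ and $a(y)=Ay$. This is the setting of [SV26a].
- *Semidefinite games* have as $Y$ the real symmetric positive semidefinite $d\times d$ matrices of trace one, $d\ge2$. The rows are $a_i(\rho)=\operatorname{Tr}(A_i\rho)$ with $A_i$ symmetric. Here $\sigma(p)$ is the lowest eigenvalue of $A(p)=\sum_ip_iA_i$.

**Definition 2.** A *regular spectral regularizer* is $h(\rho)=\operatorname{Tr}\theta(\rho)+\text{const}$, where $\theta$ is continuous and $\beta$-strongly convex on $[0,1]$ and has a continuous concave derivative on $(0,1]$.

All three example kernels of [SV26a] qualify: $s\log s$, $s^2/2$, and $(s^q-s)/(q-1)$ for $0<q<1$. The first gives matrix multiplicative weights.

## 3 Our Toolbox

The proofs for this section are in Appendix C.

### 3.1 Potential and Discretization Gap

Define
$$F(p)=\min_{y\in Y}\{\langle p,a(y)\rangle+h(y)/\eta\},\qquad G_p(y)=\langle p,a(y)\rangle+h(y)/\eta-F(p).$$
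The function $F$ is concave, with gradient $a(y(p))$. Moreover,
$$\sigma\le F\le\sigma+R/\eta,\qquad G_p(y)\ge\frac{\beta}{2\eta}\|y-y(p)\|^2. \tag{1}$$
The *gain* of playing $x$ at state $p$ is
$$g(p,x)=\langle x,a(y(p))\rangle-F(p+x)+F(p).$$
It is one term of the discretization gap of [SV26a, Theorem 3.3], whose decomposition we restate.

**Lemma 3.1 (Decomposition).** *Every trajectory earns $F(p_T)+\sum_{t<T}g(p_t,x_t)$, and*
$$g(p,x)=\max_{y\in Y}\{\langle x,a(y(p))-a(y)\rangle-G_p(y)\}. \tag{2}$$
*The gain is convex in $x$. For a constant $L$ and all $x\in\Delta^n$,*
$$0\le g(p,x)\le\min\{L\eta,\ \langle x,a(y(p))-a(y(p+x))\rangle\}. \tag{3}$$

In particular, a trajectory whose *average* is max-min earns at least the sum of its gains. The optimizer may therefore stray far from equilibrium, provided he restores the average later.

**Lemma 3.2 (Initial surplus).** *In a nontrivial game, $\mathrm{Sur}(\eta,T)\ge c\min\{T,1/\eta\}$.*

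### 3.2 The Shifted Trap

The trap of [SV26a] needs a curvature bound at the point where the learner sits. We instead move her to the best of several offsets before alternating. The resulting bound uses only the range $R$ of the regularizer.

**Lemma 3.3 (Shifted trap).** *Let $x\pm u\in\Delta^n$, let $K,M\ge1$ be integers, and let $\delta K\ge4R/\eta$. Suppose that*
$$2\sigma(q)-\sigma(q+Ku)-\sigma(q-Ku)\ge\delta K \tag{4}$$
*for $q=p+sx$ and every integer $K<s\le K+2M$. Then the optimizer can move from state $p$ to $p+2(K+M)x$ with total gain at least $\delta M/(8K)$.*

### 3.3 A Spectral Bound on the Gain

In a semidefinite game, let $A(p)$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $\psi_1,\dots,\psi_d$. For symmetric $H$, let $\omega_k(H)$ be the maximum minus the minimum of $v^\top Hv$ over unit vectors $v\in\operatorname{span}(\psi_1,\dots,\psi_k)$. This is a seminorm that vanishes on the identity.

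**Lemma 3.4 (Spectral bound).** *For every regular spectral regularizer,*
$$g(p,e_i)\le4\sum_{k=2}^d\frac{\omega_k(A_i)^2}{\beta/\eta+\lambda_k-\lambda_1}.$$

## 4 Main Results

### 4.1 Polytopes: The Two-Scale Law

**Theorem 4.1.** *Let $Y$ be a polytope, let $h$ be any regularizer, and let $T\ge1/\eta$.*

**(A)** *If the game is mixing, then $c\,\eta T-C\le\mathrm{Sur}(\eta,T)\le C(1/\eta+\eta T)$.*

**(B)** *Otherwise, there is $\eta_0>0$ such that $\mathrm{Sur}(\eta,T)\le C/\eta$ for all $\eta\le\eta_0$.*

*If the game is nontrivial, both upper bounds are tight up to constants.*

For matrix games, mixing is equivalent to the support-separation assumption of [ADD24, SV26a] (Appendix D.3). The theorem also applies to the sequence-form polytopes of extensive-form games.

**Corollary 4.2.** *Let an $n\times m$ payoff matrix have i.i.d. continuous entries, and fix a regularizer. With probability exactly $n!\,m!/(n+m-1)!$, the surplus is bounded in $T$ for all sufficiently small $\eta$. Otherwise it almost surely grows linearly in $T$ for every $\eta$.*

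Thus this term in the failure probability of [SV26a, Theorem 4.3] is unavoidable as $\eta\to0$, whatever strategy replaces the trap.

*Remark 1.* The threshold $\eta_0$ must depend on the game. For $s>0$, the matrix with rows $(0,1)$ and $(-s,-1-s)$ is not mixing. Yet alternating its rows against multiplicative weights earns $\frac12\tanh(\eta/2)-s$ per pair of rounds.

### 4.2 Curved Sets: The Logarithmic Floor

A weak form of the trap survives on every strategy set.

**Theorem 4.3.** *In every mixing game and for every regularizer, $\mathrm{Sur}(\eta,T)\ge c\log(\eta T)-C$.*

By Corollary 4.2, a random $2\times m$ matrix game is mixing, and so has linear surplus, with probability $1-2/(m+1)$. Random semidefinite games with two rows behave differently.

**Theorem 4.4.** *For Lebesgue-almost every pair of real symmetric matrices $(A_1,A_2)$, every regular spectral regularizer, and $T\ge1/\eta$,*
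$$\mathrm{Sur}(\eta,T)=O(1/\eta+\log(\eta T)).$$
*The bound is tight whenever such a game is mixing.*

Mixing holds, for example, on the nonempty open set of pairs whose value exceeds the lowest eigenvalue of both matrices.

**Theorem 4.5.** *Let $Y$ be semialgebraic and not a polytope. There is a two-row game on $Y$ in which, for every regularizer and every fixed $\eta$, the surplus tends to infinity and is $o(T)$.*

The proofs are in Appendix E.

### 4.3 Spectral Learners: Every Rational Exponent

**Theorem 4.6.** *Let $\ell>b\ge2$ be integers and put $\alpha=1-b/\ell$. There is a semidefinite game with three rows and dimension $b+\ell$ such that, for every regular spectral regularizer, all $\eta\in(0,1]$ and all $T\ge1/\eta$,*
$$\mathrm{Sur}(\eta,T)=\Theta\bigl(1/\eta+(\eta T)^\alpha\bigr).$$
*Consequently, $\inf_{0<\eta\le1}\mathrm{Sur}(\eta,T)=\Theta(T^{\alpha/(1+\alpha)})$.*

For instance, an optimally tuned learner concedes $\Theta(T^{1/4})$ in a game of dimension five and $\Theta(T^{1/3})$ in a game of dimension six.

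**Our Proof Sketch.** The full proof is in Appendix F. Write $\tau=\eta T$.

**Step 1: Two wells and two corridors.** Row 0 has a two-dimensional lowest eigenspace. Row 1 couples its two directions, the "wells," through paths of lengths $b$ and $\ell$. Row 2 favors one well. The gap between the two lowest eigenvalues of $A(x)$ is roughly $|x_2-cx_1^b|+x_1^\ell$. Row 2 can cancel the effect of the short path, but not that of the long one.

**Step 2: The lower bound.** The learner is undecided while the gap of $A(p_t)$ is $O(1/\eta)$. Along the curve $x_2\approx cx_1^b$, this lasts until $x_1\approx\tau^{-1/\ell}$. By then row 2 has been played about $\tau^\alpha/\eta$ times. That leaves room for $\tau^\alpha$ shifted traps, each with constant gain.

**Step 3: The upper bound.** Further use of row 2 opens the gap, so Lemma 3.4 limits its total gain to $O(\tau^\alpha)$. Rows 0 and 1 can be played more often, but they act almost as scalars on the lowest two eigenvectors. Their total gain obeys the same bound.

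**Epilogue.** The two-scale law belongs to polyhedral geometry, and among semialgebraic strategy sets it characterizes polytopes. On density matrices, three rows already produce a dense set of intermediate exponents. We do not know whether an irrational exponent can occur in a semidefinite game with finitely many rows.

## A Limitations

Our bounds describe the dependence on $\eta$ and $T$ for a fixed game. We do not optimize their dependence on the dimension, and we do not treat decaying step sizes or partial feedback. The upper bounds in Theorems 4.4 and 4.6 use concavity of $\theta'$. The lower bounds built on Lemma 3.3 hold for all regularizers.

## B Related Work

**Surplus in matrix games.** The alternating construction is due to [ADD24], for multiplicative weights. Its extension to separable FTRL is due to [SV26a]. Later work treats noisy scores and decaying step sizes [SV26b], and pure optimizer strategies [SV26c]. Lemma 3.2 is an elementary relative of the selection mechanism in [SV26b]. In these papers the learner plays on a simplex.

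**Curvature and regret.** When the average loss vector stays away from zero, Follow-the-Leader has logarithmic regret on strongly convex sets [HLGS17]. On $q$-uniformly convex sets it has regret $O(T^{(q-2)/(q-1)})$ [KdP21]; see [TI24] for faster stochastic rates. Our upper bound in Theorem 4.4 is a regularized spectral analogue of the first result. Averaging over offsets in Lemma 3.3 resembles the use of a random bias in the lower bound of [HLGS17].

In those works the exponent comes from the modulus of convexity of the set. In Theorem 4.6 the learner always plays density matrices, the exponent comes from the payoffs, and both bounds concern surplus in one fixed game. For optimistic matrix multiplicative weights, [SVX26] observe that eigenvectors can align much more slowly than eigenvalues concentrate. The inverse eigenvalue gaps in Lemma 3.4 reflect the same effect.

**Technical comparison with [SV26a].** We borrow their decomposition and the perturbation in Appendix D.1. Lemma 3.3 replaces their variance and curvature estimates, and our upper bounds cover all trajectories. The eigenvector-overlap expansion in Lemma 3.4 comes from the standard proof of Klein's inequality. Computing a double-well splitting by a Schur complement is standard in perturbation theory.

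## C Details Omitted from Section 3 (Toolbox)

### C.1 Proof of Lemma 3.1

The reward identity telescopes, since $F(0)=0$. Formula (2) follows from
$$F(p+x)-F(p)=\min_y\{\langle x,a(y)\rangle+G_p(y)\},$$
and it shows convexity in $x$. Taking $y=y(p)$ gives $g\ge0$. The quadratic bound in (1) gives $g\le L\eta$. The maximum in (2) is attained at $y(p+x)$, and $G_p\ge0$, which gives the remaining bound. ∎

### C.2 Proof of Lemma 3.2

Some row has $a_i(y(0))>0$. Optimality of $y(te_i)$ gives
$$G_0(y(te_i))\le t\,[a_i(y(0))-a_i(y(te_i))].$$
By (1), $\|y(te_i)-y(0)\|=O(\eta t)$. Hence $a_i(y(te_i))\ge c$ for $t\le c/\eta$. Play row $i$ in these rounds and a max-min strategy afterwards. ∎

### C.3 Proof of Lemma 3.3

For each integer $k$ with $|k|<K$, consider this trajectory:

1. Play $x+(k/K)u$ for $K$ rounds.
2. Play $M$ pairs consisting of $x+u$ and $x-u$, starting each pair with the one of larger gain.
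3. Play $x-(k/K)u$ for $K$ rounds.

It ends at $p+2(K+M)x$.

Fix $0\le j<M$. Put $q=p+(K+2j+1)x$ and $f(k)=F(q+ku)$. Pair $j$ starts at $p'=q-x+ku$, and
$$g(p',x+u)+g(p',x-u)=2g(p',x)+2f(k)-f(k+1)-f(k-1).$$
So this pair gains at least $\frac12[2f(k)-f(k+1)-f(k-1)]$. Summed over $|k|<K$, the bracket telescopes to
$$[f(1-K)-f(-K)]-[f(K)-f(K-1)]\ \ge\ \frac{2f(0)-f(K)-f(-K)}{K}\ \ge\ \delta-\frac{2R}{\eta K}\ \ge\ \frac\delta2 .$$
The first inequality is concavity, and the second uses (1) and (4). The $2K-1$ trajectories thus gain at least $\delta M/4$ in total. One of them gains at least $\delta M/(8K)$. ∎

### C.4 Proof of Lemma 3.4

Put $\gamma_k=\lambda_k-\lambda_1$. Let $r\in\Delta^d$ minimize $\sum_k[\eta\lambda_kr_k+\theta(r_k)]$. Swapping coordinates shows that $r_1$ is a largest coordinate. So $r_1>0$, and $r_k\le1/2$ for $k\ge2$. Define
$$f_k(s)=\theta(s)+(\eta\gamma_k-\theta'(r_1))s .$$
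Optimality gives $f_k'(r_k)\ge0$, with equality if $r_k>0$. Also $f_k'(1)\ge\eta\gamma_k$.

For $k\ge2$, compare the concave function $f_k'$ with its chord over $[r_k,1]$. This gives $f_k'(s)\ge\eta\gamma_k(s-r_k)$ for $s\ge r_k$, and the reverse inequality for $0<s<r_k$. Integrating, and averaging with the strong convexity bound, gives
$$f_k(s)-f_k(r_k)\ge\tfrac14(\beta+\eta\gamma_k)(s-r_k)^2\qquad(0\le s\le1).$$
For $k=1$ this follows from strong convexity alone.

Let $\rho_0=\sum_kr_k\psi_k\psi_k^\top$. Take any $\rho\in Y$, with spectral decomposition $\sum_js_jv_jv_j^\top$, and put $E=\rho-\rho_0$. The weights $w_{jk}=\langle v_j,\psi_k\rangle^2$ are doubly stochastic, and $\sum_jw_{jk}(s_j-r_k)^2=\|E\psi_k\|^2$. Therefore
$$\eta\operatorname{Tr}(A(p)E)+h(\rho)-h(\rho_0)=\sum_{j,k}w_{jk}[f_k(s_j)-f_k(r_k)]\ge\tfrac14\sum_k(\beta+\eta\gamma_k)\|E\psi_k\|^2 .$$
Hence $\rho_0=y(p)$, and the left side equals $\eta G_p(\rho)$.

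Let $H=A_i-(\psi_1^\top A_i\psi_1)I$, and write matrices in the basis $(\psi_k)$. Since $H_{11}=0$, the leading $k\times k$ block of $H$ has operator norm at most $\omega_k(A_i)$. Since $\operatorname{Tr}E=0$,
$$|\operatorname{Tr}(A_iE)|\le2\sum_{k\ge2}\sum_{j\le k}|H_{jk}||E_{jk}|\le2\sum_{k\ge2}\omega_k(A_i)\|E\psi_k\| .$$
Insert both bounds into (2) and maximize separately over each $\|E\psi_k\|$. ∎

## D Details Omitted from Section 4.1 (The Two-Scale Law)

### D.1 Mixing Games

The following choice works on any $Y$. Take an unsafe row $i$ used by some max-min strategy, and let $x$ maximize $x_i$ among max-min strategies. Then $0<x_i<1$. Put $u=x_i(e_i-x)$, so that $x\pm u\in\Delta^n$. By maximality of $x_i$,
$$\sigma(x+\lambda u)<0\qquad(0<\lambda\le1). \tag{5}$$
For $q=sx$ with $s\ge K$, we have $\sigma(q)=0$ and $\sigma(q-Ku)\le0$. So (4) follows from
$$\sigma(sx+Ku)\le-\delta K. \tag{6}$$

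**Proof of Theorem 4.1(A).** On a polytope, $\lambda\mapsto\sigma(x+\lambda u)$ is concave and piecewise linear. By (5), its initial slope is some $-\delta<0$. Thus (6) holds for all $s\ge K$.

Take $K=\lceil4R/(\delta\eta)\rceil$. For $T\ge8K$, apply Lemma 3.3 with $p=0$ and $M=\lfloor T/2\rfloor-K\ge T/4$. Play $x$ in a leftover round, if there is one. The average is $x$, so the surplus is at least $\delta T/(32K)=\Omega(\eta T)$. For $T<8K$ we have $\eta T=O(1)$, and there is nothing to prove.

Lemma 3.1 and (1) give the upper bound $R/\eta+L\eta T$. ∎

### D.2 Proof of Theorem 4.1(B)

Scaling $a$ and $h$ together leaves the dynamics unchanged, so assume $|a_i|\le1$. Let $S$ be the set of safe rows. As the game is not mixing, $S$ is the union of the supports of all max-min strategies.

In a finite matrix game, strict complementarity [GT56] provides a min-max strategy against which every row outside this union earns less than the value. Apply this with the vertices of $Y$ as columns. We obtain $y^*\in Y$ and $\delta>0$ such that, for $i\in S$, $k\notin S$ and every vertex $v$,
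$$a_i(y^*)=0,\qquad a_k(y^*)\le-\delta,\qquad a_i(v)\in\{0\}\cup[\delta,1].$$

Fix a trajectory and let $w=\sum_{k\notin S}p_{T,k}$. Evaluating at $y^*$ gives $F(p_T)\le R/\eta-\delta w$. It suffices to bound the total gain by $\delta w+O(1/\eta)$.

**Step 1: Heavy and light rows.** Let $\xi>0$ be a constant to be chosen. By uniform continuity, there is $C_\xi$ with
$$|h(y)-h(y')|\le\xi^2+C_\xi\|y-y'\|\qquad(y,y'\in Y).$$
Put $\Lambda=(w+C_\xi\operatorname{diam}(Y)/\eta)/\delta$. Call row $i$ *heavy* in round $t$ if $i\in S$ and $p_{t,i}\ge\Lambda$, and *light* otherwise. The total weight played on light rows is at most $N=w+n(\Lambda+1)$.

Safe rows are nonnegative on $Y$. Hence convexity of the gain and (3) give
$$\sum_tg(p_t,x_t)\le L\eta N+\sum_t\sum_{i\text{ heavy}}x_{t,i}\,a_i(y_t). \tag{7}$$
The heavy set only grows. So the rounds in which it is nonempty split into at most $n$ *phases*, with a constant heavy set $J$ in each.

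**Step 2: The learner stays near a face.** Fix a phase. Let $Y_J=\{y\in Y:a_i(y)=0\text{ for all }i\in J\}$, which contains $y^*$. Define $F_J$ and $y_J$ by minimizing over $Y_J$ instead of $Y$, and put $E=F_J-F\ge0$. Note that $F_J$ does not depend on the coordinates in $J$. Consider the convex region
$$U=\Bigl\{p\ge0:\ p_i\ge\Lambda\text{ for all }i\in J,\ \ \sum_{k\notin S}p_k\le w\Bigr\}.$$

For $p\in U$, write $y(p)$ as a convex combination of vertices. Let $\mu$ be the weight on vertices outside $Y_J$. Replace these vertices by $y^*$ to obtain $y'\in Y_J$. Each replaced vertex $v$ satisfies $\langle p,a(v)-a(y^*)\rangle\ge\delta\Lambda-w$. Hence
$$E(p)\le G_p(y')\le-\mu(\delta\Lambda-w)+\frac{\xi^2+C_\xi\,\mu\operatorname{diam}(Y)}{\eta}=\frac{\xi^2}{\eta}.$$
Since $E(p)=G_p(y_J(p))$, (1) gives $\|y_J(p)-y(p)\|\le\xi\sqrt{2/\beta}$. Now $\nabla E(p)=a(y_J(p))-a(y(p))$. So every partial derivative of $E$ on $U$ has absolute value at most $C_1\xi$, with $C_1$ independent of $\xi$.

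**Step 3: A decreasing potential.** For rounds of the phase, put
$$\Psi_t=E(p_t)-C_1\xi\sum_{k\notin J}p_{t,k}.$$
For $s\le t$ in the phase, let $p'\in U$ agree with $p_s$ on $J$ and with $p_t$ elsewhere. By Step 2,
$$E(p')\le E(p_s)+C_1\xi\sum_{k\notin J}(p_{t,k}-p_{s,k}).$$
By concavity, $E(p')-E(p_t)=F(p_t)-F(p')\ge\langle p_t-p',a(y_t)\rangle$. Together these give
$$\Psi_s-\Psi_t\ge\sum_{i\in J}(p_{t,i}-p_{s,i})\,a_i(y_t)\ge0. \tag{8}$$
The total decrease of $\Psi$ during the phase is at most $\xi^2/\eta+C_1\xi N$.

**Step 4: Summation.** Fix $i\in J$ and group the rounds of the phase by $j=\lfloor p_{t,i}\rfloor$. The groups are intervals with consecutive labels. Each has $\sum x_{t,i}\le2$.

For $t$ in group $j$, apply (8) with $s$ the first round of group $j-2$. Then $p_{t,i}-p_{s,i}\ge1$, so $a_i(y_t)$ is at most the decrease of $\Psi$ across groups $j-2,j-1,j$. Each one-round decrease is counted for at most three labels, and the first two groups contribute at most $4$. Thus
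$$\sum_{t\text{ in the phase}}x_{t,i}\,a_i(y_t)\le4+6(\xi^2/\eta+C_1\xi N).$$
By (7), the total gain is at most $(L\eta+6n^2C_1\xi)N+O(1/\eta)$. Also $N=(1+n/\delta)w+O(1/\eta)$. Choosing $\xi$ and $\eta_0$ with $(L\eta_0+6n^2C_1\xi)(1+n/\delta)\le\delta$ proves (B).

Tightness in both parts now follows from Lemma 3.2. ∎

### D.3 Matrix Games and Corollary 4.2

The assumption of [ADD24, SV26a] asks for a max-min strategy $x$ and two best-response columns that differ on a row in its support. If all these rows are safe, every best response vanishes on them, and the assumption fails.

Conversely, in a mixing game take $x,i,u$ from D.1. Some column $j$ is a best response to $x+\lambda u$ for all small $\lambda\ge0$. By (5), $A_{ij}<0$. A min-max strategy concedes exactly zero to row $i$, so a column $j'$ in its support has $A_{ij'}\ge0$. Both columns are best responses to $x$, so the assumption holds.

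For the corollary, the entries are almost surely distinct. If there is a pure saddle point, its row is the only max-min strategy, and the game is not mixing. If some row is safe, its unique minimizing column is the only min-max strategy, so there is a pure saddle point. Hence the game is mixing exactly when it has no pure saddle point. Such a point exists with probability $n!\,m!/(n+m-1)!$ [Gol57]. Apply Theorem 4.1. ∎

## E Details Omitted from Section 4.2 (The Logarithmic Floor)

### E.1 Proof of Theorem 4.3

Take $x,u$ from D.1, and put $\delta=-\sigma(5x+u)$, which is positive by (5). Since $x$ is max-min, $\sigma(sx+Ku)$ is nondecreasing in $s$. So (6) holds for $K\le s\le5K$.

Let $K\ge K_0:=\lceil4R/(\delta\eta)\rceil$. Lemma 3.3 with $M=K$ moves the state from $Kx$ to $5Kx$ with gain at least $\delta/8$.

For $T\ge K_0$, play $x$ for $K_0$ rounds, run these blocks for $K=K_0,5K_0,\dots$ while they fit, and finish with $x$. The surplus is at least $(\delta/8)\lfloor\log_5(T/K_0)\rfloor$. For $T<K_0$ the claim follows from $\mathrm{Sur}\ge0$. ∎

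### E.2 Proof of Theorem 4.4

Let $N=d(d+1)/2$. The real symmetric matrices with a repeated eigenvalue form an algebraic set $\Sigma$ of dimension $N-2$ [vNW29]. A pair whose segment meets $\Sigma$ has the form $(H+sH',\,H-(1-s)H')$, with $H\in\Sigma$, $H'$ symmetric and $s\in[0,1]$. These pairs form a semialgebraic set of dimension at most $2N-1$, which is null.

For every other pair, compactness shows that the lowest eigenvalue gap of $A(p)$ is at least $c|p|$ on $\mathbb R^2_+$. Lemma 3.4 and convexity give $g(p_t,x_t)\le C\eta/(1+\eta t)$. Summing and adding $F(p_T)\le R/\eta$ proves the upper bound.

Such a game is nontrivial. Indeed, every best response to a max-min strategy has rank one, whereas $y(0)=I/d$. Lemma 3.2 and Theorem 4.3 therefore give the lower bound. ∎

### E.3 Proof of Theorem 4.5

A compact convex set whose planar projections are all polygons is a polytope [Kle59]. So some linear image $Y'=\pi Y\subset\mathbb R^2$ is not a polygon. The unit directions with more than one minimizer on $Y'$ form a countable semialgebraic set, which is therefore finite.

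On the remaining arcs, let $z(v)$ be the unique minimizer of $\langle v,\cdot\rangle$. If $z$ were locally constant, it would take finitely many values, and $Y'$ would be their convex hull. Hence one of these arcs contains a closed subarc, shorter than a half-circle, whose endpoints satisfy $z(v_1)\ne z(v_2)$.

Let $z^*$ minimize $\langle v_1+v_2,\cdot\rangle$ on $Y'$, and put $a_i(y)=\langle v_i,\pi y-z^*\rangle$. Then $(\frac12,\frac12)$ and any preimage of $z^*$ form an equilibrium of value zero. At least one $z(v_i)$ differs from $z^*$, so the game is mixing. By Theorem 4.3, its surplus tends to infinity.

Now fix $\eta$. Consider a sequence with $|p|\to\infty$ and $p/|p|\to q\in\Delta^2$, and arbitrary $x\in\Delta^2$ along it. By (1), $y(p)$ is an $(R/\eta)$-best response to $p$. So both $\pi y(p)$ and $\pi y(p+x)$ converge to the unique minimizer of $\langle q_1v_1+q_2v_2,\cdot\rangle$. By (3) and compactness, $g(p,x)\to0$ uniformly as $|p|\to\infty$. Lemma 3.1 gives $\mathrm{Sur}=o(T)$. ∎

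## F Details Omitted from Section 4.3 (Every Rational Exponent)

### F.1 The Double Well

Write $\mathbb R^{b+\ell}=\mathbb R^2\oplus\mathbb R^{b-1}\oplus\mathbb R^{\ell-1}$. For $j\in\{b,\ell\}$, let $P_j$ be the adjacency matrix of a path on $j-1$ vertices. Define
$$C_b=\binom{1}{1}e_1^\top+\binom{1}{-1}e_{b-1}^\top,\qquad C_\ell=\binom{1}{0}e_1^\top+\binom{0}{1}e_{\ell-1}^\top,$$
$$W=\begin{pmatrix}0&C_b&C_\ell\\ C_b^\top&P_b&0\\ C_\ell^\top&0&P_\ell\end{pmatrix},\qquad \Pi=\operatorname{diag}(0,0,1,\dots,1),\qquad Z=\operatorname{diag}(1,-1,0,\dots,0).$$
Let $B(\varepsilon,\nu)=\Pi-\varepsilon W+\nu Z$. Write $\gamma(\varepsilon,\nu)=\lambda_2-\lambda_1$ for its lowest eigenvalue gap. We call the span of its lowest two eigenvectors the *low plane*.

**Lemma F.1.** *There is $\kappa>0$ such that the following hold for $|\varepsilon|,|\nu|\le2\kappa$.*

1. *We have $\lambda_3-\lambda_2\ge1/2$. The projector onto the low plane is Lipschitz in $(\varepsilon,\nu)$ and equals $I-\Pi$ at the origin.*
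2. *For a Lipschitz function $f$ bounded between positive constants,*
$$\gamma(\varepsilon,\nu)\asymp|\nu-\varepsilon^bf(\varepsilon,\nu)|+|\varepsilon|^\ell. \tag{9}$$

*Proof.* For small $\kappa$, Weyl's inequalities give $\lambda_1,\lambda_2\in[-\frac14,\frac14]$ and $\lambda_3\ge\frac34$. The projector is a contour integral of the resolvent over the circle of radius $\frac12$, so it is analytic. This proves the first part.

For $|\lambda|\le\frac14$ and small $\kappa$, the block $(1-\lambda)I-\varepsilon P_j$ is uniformly positive definite. Let $Q_j$ be its inverse and $D_j(\lambda,\varepsilon)$ its determinant. Reflection symmetry and the cofactor formula give
$$(Q_j)_{11}=(Q_j)_{j-1,j-1},\qquad (Q_j)_{1,j-1}=\varepsilon^{j-2}/D_j .$$
Hence the Schur complement of $B-\lambda I$ on $\mathbb R^2$ equals
$$-\varphi(\lambda)I+\Bigl(\nu-\frac{2\varepsilon^b}{D_b}\Bigr)\begin{pmatrix}1&0\\0&-1\end{pmatrix}-\frac{\varepsilon^\ell}{D_\ell}\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
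where $\varphi(\lambda)=\lambda+\varepsilon^2\bigl(2(Q_b)_{11}+(Q_\ell)_{11}\bigr)$. Its eigenvalues are $-\varphi(\lambda)\pm r(\lambda)$, with
$$r(\lambda)=\sqrt{(\nu-2\varepsilon^b/D_b)^2+(\varepsilon^\ell/D_\ell)^2}.$$

The Schur complement has the same numbers of negative and zero eigenvalues as $B-\lambda I$. So its smaller eigenvalue vanishes at $\lambda_1$, and its larger one vanishes at $\lambda_2$. That is,
$$\varphi(\lambda_1)=-r(\lambda_1),\qquad\varphi(\lambda_2)=r(\lambda_2).$$
For small $\kappa$, both $\varphi(\lambda)-\lambda$ and $r(\lambda)$ are $\frac14$-Lipschitz in $\lambda$. Subtracting the two equations gives $|\gamma-2r(\lambda_1)|\le\gamma/2$, so $\gamma\asymp r(\lambda_1)$. Take $f=2/D_b(\lambda_1(\varepsilon,\nu),\varepsilon)$. It is Lipschitz because $\lambda_1$ is. ∎

**The game.** The three rows are
$$A_0=\Pi-c_0I,\qquad A_1=\Pi-\kappa W-c_1I,\qquad A_2=\Pi+\kappa Z-c_2I .$$
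Let $v_*$ be a lowest unit eigenvector of $B(\kappa/3,\kappa/3)$, and choose the constants $c_i$ so that $v_*^\top A_iv_*=0$. Then $x^*=(\frac13,\frac13,\frac13)$ and $v_*v_*^\top$ form an equilibrium of value zero.

The matrix $A(x^*)$ is positive semidefinite and nonzero, so $x^*$ earns a positive payoff against $y(0)=I/(b+\ell)$. Thus the game is nontrivial. Up to a multiple of $I$,
$$A(p)=|p|\,B\bigl(\kappa p_1/|p|,\ \kappa p_2/|p|\bigr),$$
where $p=(p_0,p_1,p_2)$ now denotes coordinates. Below, $\tau=\eta T\ge1$.

### F.2 The Upper Bound

Fix a state $p$ with $|p|=t\ge1$. Put
$$x=p/t,\qquad\varepsilon=\kappa x_1,\qquad\nu=\kappa x_2,\qquad\mu=\max\{x_1,x_2^{1/b}\}\in[0,1].$$

**Step 1: The gap.** We claim that
$$\gamma(\varepsilon,\nu)\ge c\mu^\ell,\qquad\gamma(\varepsilon',\nu)\le C\mu^b\quad\text{whenever }|\varepsilon'|\le2\kappa\mu. \tag{10}$$
The second bound is immediate from (9). For the first, fix a large constant $C'\ge1$. If $x_2\ge C'x_1^b$, then (9) gives $\gamma\ge cx_2=c\mu^b\ge c\mu^\ell$. Otherwise $\mu=O(x_1)$, and $\gamma\ge cx_1^\ell$ suffices.

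**Step 2: Rows 0 and 1 are nearly scalar on the low plane.** We show that
$$\omega_2(A_0),\ \omega_2(A_1)\le C\mu^{b/2}. \tag{11}$$
If $\mu=0$, both vanish. Otherwise put $s=\kappa\mu^{b/2}\le\kappa\mu$, $B=B(\varepsilon,\nu)$ and $B'=B(\varepsilon+s,\nu)$.

A unit vector $v$ in the low plane of $B$ is within $O(s)$ of the low plane of $B'$. Expanding it in eigenvectors of $B'$ gives
$$\lambda_1(B')\le v^\top B'v\le\lambda_2(B')+Cs^2 .$$
Since $sW=B-B'$, (10) yields
$$s\,\omega_2(W)\le\gamma(\varepsilon,\nu)+\gamma(\varepsilon+s,\nu)+Cs^2\le C\mu^b .$$
So $\omega_2(W)\le C\mu^{b/2}$. The same bound follows for $\Pi=B+\varepsilon W-\nu Z$, because $\omega_2(B)=\gamma\le C\mu^b$ and $\nu\le\kappa\mu^b$. This proves (11).

**Step 3: Summing the gains.** Apply Lemma 3.4, and use $1+z\ge z^{b/\ell}$ for $z\ge0$. The terms with $k\ge3$ contribute at most $C\eta/(1+\eta t)\le C\eta(\eta t)^{-b/\ell}$. For rows 0 and 1, the term with $k=2$ is at most
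$$\frac{C\eta\mu^b}{1+\eta t\mu^\ell}\le C\eta(\eta t)^{-b/\ell}.$$
For row 2, we use
$$\eta t\mu^\ell\ge\eta t\,x_2^{\ell/b}=(\eta p_2)^{\ell/b}(\eta t)^{1-\ell/b}\ge(\eta p_2/\tau^\alpha)^{\ell/b}.$$
Let $\chi(z)=1/(1+z^{\ell/b})$. By convexity of the gain, along any trajectory and for $t\ge1$,
$$g(p_t,x_t)\le C\eta(\eta t)^{-b/\ell}+C\eta\,x_{t,2}\,\chi(\eta p_{t,2}/\tau^\alpha).$$

The first terms sum to $O(\tau^\alpha)$. The second terms form a left Riemann sum in the variable $\eta p_{t,2}$, with mesh at most $\eta$. As $\chi$ decreases from $1$, they sum to at most $C(\eta+\tau^\alpha\int_0^\infty\chi)$. The integral is finite because $\ell>b$. Round zero adds at most $L\eta$. Hence $\mathrm{Sur}\le R/\eta+O(\tau^\alpha)$.

### F.3 The Lower Bound

Lemma 3.2 gives $\mathrm{Sur}\ge c/\eta\ge c$. It remains to prove $\mathrm{Sur}\ge c\tau^\alpha$ when $\tau$ exceeds a large constant. Note that $T\ge\tau$.

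**Step 1: A monotone curve with a small gap.** Fix $0<c_*<\kappa^{b-1}\min f$. Consider the states
$$p(z,\zeta)=(\lfloor T/4\rfloor+z,\ \zeta,\ z),\qquad 0\le z\le z_*:=c_*T\tau^{-b/\ell},\qquad 0\le\zeta\le\zeta_*:=T\tau^{-1/\ell}.$$
For large $\tau$ they satisfy $T/5\le|p|\le T$. Define
$$D(z,\zeta)=\kappa z-\kappa^b\zeta^b|p|^{1-b}f(\kappa\zeta/|p|,\ \kappa z/|p|).$$
Since $|p|(\zeta/|p|)^\ell\le5^\ell/\eta$, (9) bounds the lowest eigenvalue gap of $A(p)$ by $C(|D|+1/\eta)$.

We have $D(z,0)\ge0$, and $D(z,\zeta_*)<0$ by the choice of $c_*$. As a function of $z$, the subtracted term in $D$ has Lipschitz constant $O((\zeta/T)^b)=O(\tau^{-b/\ell})$. So $D$ increases in $z$ for large $\tau$. It follows that
$$\zeta(z)=\min\{\zeta:D(z,\zeta)\le0\}$$
is nondecreasing and satisfies $D(z,\zeta(z))=0$.

Put $q(z)=p(z,\lceil\zeta(z)\rceil)$. Rounding changes eigenvalues by $O(1)$, so the gap of $A(q(z))$ is $O(1/\eta)$.

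**Step 2: A trap at every point of the curve.** Take $x=(e_0+e_2)/2$, $u=(e_2-e_0)/2$ and $M=\lceil1/\eta\rceil$. For large $\tau$, the low plane at $q(z)$ is close to $\mathbb R^2$. It therefore contains unit vectors $v,v'$ with $v^\top Zv-v'^\top Zv'\ge1$. The strategies $y=vv^\top$ and $y'=v'v'^\top$ satisfy
$$\langle u,a(y)-a(y')\rangle\ge\kappa/2 .$$

Both are $O(1/\eta)$-best responses to $q(z)$. Since payoffs are bounded, they are $\Gamma$-best responses to $q=q(z)+sx$ for all $0\le s\le2M$, with $\Gamma=O(1/\eta)$. Bounding $\sigma(q+Ku)$ with $y'$ and $\sigma(q-Ku)$ with $y$ gives
$$2\sigma(q)-\sigma(q+Ku)-\sigma(q-Ku)\ge\kappa K/2-2\Gamma .$$
Choose $\delta=\kappa/4$ and $K=\lceil\max\{8\Gamma,16R/\eta\}/\kappa\rceil=O(1/\eta)$. Then Lemma 3.3 applies from the state $q(z)-Kx$. It gains at least $\delta M/(8K)\ge c$, and it increases coordinates 0 and 2 by $K+M$ each.

**Step 3: Chaining the traps.** Use $z_j=j(K+M)$ for $1\le j\le J:=\lfloor z_*/(K+M)\rfloor$. Then $J=\Omega(\tau^\alpha)$.

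The first starting state is nonnegative and has an integer coordinate sum, so a constant mixed strategy reaches it. The end of block $j$ agrees with the start of block $j+1$ in coordinates 0 and 2. Playing row 1 for $\lceil\zeta(z_{j+1})\rceil-\lceil\zeta(z_j)\rceil\ge0$ rounds joins them.

After the last block, coordinate 0 is $T/4+o(T)$ and the others are $o(T)$, as $\tau\to\infty$. All are below $T/3$, so a constant mixed strategy completes the trajectory to $p_T=Tx^*$. By Lemma 3.1, the surplus is at least $cJ=\Omega(\tau^\alpha)$.

### F.4 The Tuned Learner

Over $1/T\le\eta\le1$, the minimum of $1/\eta+(\eta T)^\alpha$ has order $T^{\alpha/(1+\alpha)}$. This order is attained at $\eta=T^{-\alpha/(1+\alpha)}$. For $\eta<1/T$, Lemma 3.2 gives surplus $\Omega(T)$. This proves Theorem 4.6. ∎
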